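# When Is a Small Spectral Norm Explained by a Decision Tree?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellare bounded the spectral norm $L(f)$ of a boolean function by writing the function as a decision tree whose nodes have known norms. We determine when this technique can give a quasi-polynomial bound. Let $c(f)$ be the least $k$ such that, on every affine subspace, $f$ can be made constant by fixing at most $k$ parities. We prove that every nonconstant boolean function on $n$ bits has a parity decision tree with $n^{O(c(f)\log 2L(f))}$ leaves. It follows that Bellare's technique, started from affine subspace tests and applied recursively, certifies a quasi-polynomial bound if and only if $L(f)$ is quasi-polynomial and $c(f)$ is polylogarithmic.

In particular, for DNF formulas and decision lists of polylogarithmic width, a quasi-polynomial norm is always explained by a parity tree of quasi-polynomial size. For DNF formulas of quasi-polynomial size and any width, such a tree exists exactly when the norm is quasi-polynomial and the randomized parity query complexity is polylogarithmic. We also give applications to four-player protocols and to learning.

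## 1 Introduction

A small decision tree has a small spectral norm. This paper concerns the opposite implication. We first fix the quantities involved.

### 1.1 Definitions

Inputs are vectors in $\mathbb F_2^n$ with $n\ge2$, and boolean functions take the values $\pm1$. Put $\chi_\gamma(x)=(-1)^{\gamma\cdot x}$ and $\widehat f(\gamma)=\mathbf E_x[f(x)\chi_\gamma(x)]$. The *spectral norm* is $L(f)=\sum_\gamma|\widehat f(\gamma)|$.

A *flat* is a nonempty affine subspace. A *flat test* is a boolean function that takes one value on a flat and the other value off it. Parities, conjunctions of literals and disjunctions of literals are all flat tests. A *parity tree* is a decision tree with parities at its internal nodes and constants at its leaves. We write $S(f)$ for the least number of leaves of a parity tree computing $f$.

Bellare's theorem [Be] is the iteration of the following rule. Suppose that $f$ equals $f_0$ where $g=-1$ and equals $f_1$ where $g=+1$. If $b_g,b_0,b_1$ bound the norms of $g,f_0,f_1$, then the norm of $f$ is at most

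$$b=\tfrac12(b_g+1)(b_0+b_1). \tag{1}$$

Call a bound *certified* if it follows from the exact norms of flat tests by repeated use of (1). Nodes may therefore be trees themselves, to any depth of recursion. Let $w(f)$ be the infimum of the certified bounds for $f$. Then

$$L(f)\le w(f)\le S(f).$$

The other basic functions in [Be], comparison and the bits of addition, have parity trees with $O(n)$ leaves.

Finally, the *certificate codimension* $c(f)$ is the least $k$ such that every flat $U$ has a subflat, of codimension at most $k$ in $U$, on which $f$ is constant. Only one such subflat is required in each $U$, and either constant will do.

### 1.2 The Problem

Bellare wanted to identify the functions of small spectral norm, because these can be learned with membership queries under the uniform distribution [KM]. He also asked how good his bound is. Shpilka, Tal and Volk [STV] later asked whether every function of small norm has a small parity tree.

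The answer to the second question is no. The sink function on tournaments with $m$ vertices is a disjoint union of $m$ subcubes, so its norm is $O(m)$. Chattopadhyay, Mande and Sherif [CMS] showed that it needs $\Omega(m)$ randomized parity queries. Its parity trees thus have $2^{m^{\Omega(1)}}$ leaves. It remains to say which functions of small norm do have small trees.

The general upper bounds known to us are at least exponential in the norm. We have $S(f)\le 2^{L(f)^2}n^{2L(f)}$ by [STV]. The theorem of Green and Sanders [GS], as improved by Sanders [Sa2], writes $f$ as a signed sum of $\exp(L(f)^{3+o(1)})$ indicators of flats. For functions of degree $d$ over $\mathbb F_2$, Zhang [Zh], improving on Tsang, Wong, Xie and Zhang [TWXZ], obtains parity trees of depth $O(4^d\log 2L(f))$. This is exponential in $d$, and even a DNF of width two may have degree $n$.

The closest earlier result concerns the *number* $s$ of nonzero Fourier coefficients. There is a parity tree of depth $O(c(f)\log 2s)$ [STV, TWXZ]. But $s$ can be $2^n$ when the norm is less than three, as it is for a conjunction.

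### 1.3 Our Solution

We prove an analogue of the last result for the norm. Depth must be replaced by size, or by the *rank* of Ehrenfeucht and Haussler [EH], which we recall in Section 2.

**Theorem 1.1 (Main Theorem)** *Let $f$ be a nonconstant boolean function on $n$ bits, and put $c=c(f)$ and $L=L(f)$. Then $f$ has a parity tree with at most*

$$3\,n^{\,8c\ln(6L)}$$

*leaves and of rank at most $8c\log_2(3c)\ln(6L)$.*

Every parity tree for $f$ has rank at least $c$. So $c$ determines the least rank to within a factor $O(\log 2c\cdot\log 2L)$, whatever the dimension. We also show that a certified bound forces short certificates. This gives the characterization we were looking for.

**Theorem 1.2** *For every nonconstant boolean function $f$ on $n$ bits,*

$$\max\{L(f),\,2^{(c(f)-1)/3}\}\;\le\; w(f)\;\le\; S(f)\;\le\; 3\,n^{\,8c(f)\ln(6L(f))}.$$

*Hence the following are equivalent for a family of functions:*

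1. *$w(f)$ is quasi-polynomial in $n$.*
2. *$S(f)$ is quasi-polynomial in $n$.*
3. *$L(f)$ is quasi-polynomial and $c(f)$ is polylogarithmic in $n$.*

Here is the difficulty. If one queries the parities of a certificate, the number of nonconstant Fourier terms is halved whatever the answers are. The norm need not drop on every branch. If two branches keep it, the tree doubles and nothing has been gained.

We therefore query only a well chosen subspace of those parities. Restricting a function makes Fourier coefficients collide, and colliding terms of opposite sign cancel, as in [STV]. We encode all the collisions as a weighted system of linear equations, and choose the subspace with the most weight per dimension. After scaling, the weights then lie in the base polytope of a matroid. This implies that the loss of norm on a branch is at least proportional to an average Hamming distance from one exceptional branch. The binomial theorem now controls the size of the tree.

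### 1.4 Applications

**Narrow formulas and lists.** A *parity decision list of width $k$* is a sequence of flats of codimension at most $k$, each with an output, the last flat being the whole space. The first flat containing the input supplies the output. DNF and CNF formulas of width $k$ are examples, and so are Rivest's $k$-decision lists [Ri].

**Theorem 1.3** *If $f$ is computed by a parity decision list of width $k\ge1$, of any length, then*

$$L(f)\le w(f)\le S(f)\le n^{O(k\log 2L(f))}.$$

So for lists of polylogarithmic width, Bellare's technique detects every quasi-polynomial norm. For such functions the Green–Sanders decomposition also has quasi-polynomially many terms.

**Wide formulas.** The sink function is a DNF with few terms, so the restriction on width cannot simply be dropped. However, its hardness for randomized algorithms is the only obstruction of this kind. Let $R(f)$ be the least depth of a randomized parity tree that errs with probability at most $1/3$ on each input. A *DNF of parities* with $s$ terms is a function whose true inputs form a union of $s$ flats.

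**Theorem 1.4** *If $f$ is a nonconstant DNF of parities with $s$ terms, of any width, then*

$$\log S(f)=O\big(R(f)\cdot\log 2s\cdot\log 2L(f)\cdot\log n\big).$$

*Conversely, every nonconstant boolean $f$ has $L(f)\le S(f)$ and $R(f)=O(\log^2S(f))$.*

If the terms are disjoint then $L(f)\le 2s+1$, and the norm can be omitted from the bound. The theorem is in the spirit of the derandomization of protocols for low rank matrices by Gavinsky and Lovett [GL].

**Protocols.** Four players hold $x_1,\dots,x_4$ and want $f(x_1+x_2+x_3+x_4)$. In one step each submits a string computed arbitrarily from her own input, and all learn whether the strings sum to zero. Let $Z(f)$ be the least worst-case number of steps in a deterministic protocol.

**Theorem 1.5** *For every nonconstant boolean $f$ we have $Z(f)=O(\log S(f))$ and $\log S(f)=O(Z(f)^5\log n)$.*

For ordinary protocols, the corresponding equivalence with parity tree depth is due to Yao [Ya] for four players, and to Hatami, Hosseini and Lovett [HHL] for two.

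Section 6.4 gives a consequence for learning from random examples. Section 7 treats partitions of the cube into flats.

## 2 Preliminaries

We write $\log$ for the logarithm to base two. A flat $U$ is identified with a vector space by choosing an origin in it. The absolute values of the Fourier coefficients of $f|_U$ do not depend on this choice. Every parity on $U$ is, up to sign, the restriction of a parity on the whole space.

It is convenient to leave out the constant term of the Fourier series. For real-valued $f$ put

$$N(f)=\sum_{\gamma\ne0}|\widehat f(\gamma)|.$$

Then $N(f)\le L(f)$, and $N(f)=0$ exactly when $f$ is constant. Since $|f(x)-f(y)|\le2N(f)$, a nonconstant integer-valued function has $N(f)\ge1/2$.

Let $B$ be a subspace of frequencies. The *cells* of $B$ are the cosets of $B^\perp$. They are the possible outcomes of querying all the parities in $B$. For a coset $C$ of $B$ put $f_C=\sum_{\gamma\in C}\widehat f(\gamma)\chi_\gamma$.

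**Proposition 2.1** *The restriction of $f$ to the cell containing $x$ satisfies*

$$N(f|_{x+B^\perp})=\sum_{C\ne B}|f_C(x)|.$$

**Proof:** Two characters agree on $B^\perp$ exactly when their frequencies lie in the same coset of $B$. So the numbers $f_C(x)$ are the Fourier coefficients of $v\mapsto f(x+v)$ on $B^\perp$. The coset $C=B$ gives the constant term. ■

The *rank* of a leaf is zero. A tree whose two subtrees have ranks $r_0$ and $r_1$ has rank $\max(r_0,r_1)$ if these differ, and rank $r_0+1$ if they are equal. In particular its rank is at most $\max(r_0,r_1+1)$. A tree of rank $r$ has at least $2^r$ leaves.

The proof of the main theorem uses one outside result, the description of the base polytope of a matroid.

**Theorem 2.2** [Ed] *Let $B$ be a finite vector space and let $p\colon B\setminus\{0\}\to[0,\infty)$. Suppose that the total of $p$ is $\dim B$, and that its total on every subspace $B'$ is at most $\dim B'$. Then there is a random basis $\mathcal B$ of $B$ with $\Pr[\beta\in\mathcal B]=p(\beta)$ for every $\beta$.*

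## 3 Main Theorem

We prove a statement that applies to every integer-valued function and makes no mention of certificates.

**Definition 3.1** *A nonconstant function $f$ on a flat $U$ is* $k$-rigid *if $N(f|_V)>N(f)/2$ for every subflat $V$ of codimension at most $k$ in $U$.*

Our task is to find good queries for a function that is not rigid. Fix a real-valued $f$. Write $a_\gamma=|\widehat f(\gamma)|$, and $m_C=\sum_{\gamma\in C}a_\gamma$ for a set $C$ of frequencies.

**Definition 3.2** *The* collision system *of a subspace $B$ consists of the following weighted equations in the unknown $x$.*

- *For each nonzero $\gamma\in B$, the equation $\chi_\gamma(x)=1$, with weight $a_\gamma$.*
- *For each coset $C\ne B$ and each ordered pair of distinct $\gamma,\gamma'\in C$ with $a_\gamma a_{\gamma'}>0$, the equation*
$$\chi_{\gamma+\gamma'}(x)=\operatorname{sign}\big(\widehat f(\gamma)\widehat f(\gamma')\big),$$
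*with weight $a_\gamma a_{\gamma'}/m_C$.*

*The* direction *of an equation $\chi_\beta(x)=\pm1$ is $\beta$. It is always a nonzero element of $B$. We write $\rho(B)$ for the total weight, and $v_B(x)$ for the weight of the equations that $x$ violates.*

The first lemma relates the system to the loss of norm on a cell,

$$\Delta_B(x)=N(f)-N(f|_{x+B^\perp}).$$

**Lemma 3.3** *For every subspace $B$:*

(1) *$v_B(x)\le\Delta_B(x)\le2\rho(B)$ for all $x$.*

(2) *If $B'$ is a subspace of $B$, the equations in the system of $B$ with direction in $B'$ have total weight at most $\rho(B')$.*

**Proof:** Fix $x$ and a coset $C\ne B$ with $m_C>0$. Let $m^+$ and $m^-$ be the total absolute values of the positive and of the negative terms $\widehat f(\gamma)\chi_\gamma(x)$ with $\gamma\in C$. By Proposition 2.1, the contribution of $C$ to $\Delta_B(x)$ is

$$m_C-|m^+-m^-|=2\min(m^+,m^-).$$

The equation of a pair is violated exactly when its two terms have opposite signs. So the violated weight from $C$ is $2m^+m^-/m_C$. This lies between $\min(m^+,m^-)$ and $2\min(m^+,m^-)$. The coset $B$ contributes $\sum_{\gamma\in B\setminus\{0\}}a_\gamma$ to $\Delta_B(x)$, which is the total weight of the equations of the first kind. Summing over the cosets gives (1).

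For (2), an equation of the first kind with direction in $B'$ occurs in the system of $B'$ with the same weight. An equation of the second kind with direction in $B'$ comes from a pair lying in a single coset $C'\subseteq C$ of $B'$, and $C'\ne B'$. It occurs in the system of $B'$ with weight $a_\gamma a_{\gamma'}/m_{C'}$, which is at least $a_\gamma a_{\gamma'}/m_C$. ■

The next lemma is the central step.

**Lemma 3.4** *Suppose that $f$ is neither constant nor $k$-rigid. Then there are a subspace $B$, of dimension $b$ with $1\le b\le k$, and a cell $V^*$ of $B$ such that for all $0<z\le1$,*

$$\sum_{\text{cells }V\ne V^*}z^{\,8k\delta_V}\;\le\;(1+z)^b-1,\qquad\text{where }\ \delta_V=1-\frac{N(f|_V)}{N(f)}.$$

**Proof:** Some flat of codimension at most $k$ loses at least half of $N(f)$. It is a cell of a nonzero subspace $B_0$ of dimension at most $k$. Lemma 3.3 (1) gives $\rho(B_0)\ge N(f)/4$.

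Among the nonzero subspaces of $B_0$, choose $B$ to maximize $\rho(B)/\dim B$, and call the maximum $\lambda$. Then

$$\lambda\ge\frac{N(f)}{4k}.$$

For nonzero $\beta\in B$, let $\lambda p(\beta)$ be the total weight of the equations with direction $\beta$ in the system of $B$. The total of $p$ is $b=\dim B$. By Lemma 3.3 (2) and the choice of $B$, its total on a subspace $B'$ is at most $\rho(B')/\lambda\le\dim B'$. Theorem 2.2 therefore supplies a random basis $\mathcal B$ with $\Pr[\beta\in\mathcal B]=p(\beta)$.

Choose $x^*$ to minimize $\Delta_B$, and let $V^*$ be its cell. For a cell $V$ containing a point $x$, put

$$d_{\mathcal B}(V)=\big|\{\beta\in\mathcal B:\chi_\beta(x)\ne\chi_\beta(x^*)\}\big|.$$

If $\chi_\beta(x)\ne\chi_\beta(x^*)$, then each equation with direction $\beta$ is violated by one of $x$ and $x^*$. Hence

$$\lambda\,\mathbf E[d_{\mathcal B}(V)]\;\le\; v_B(x)+v_B(x^*)\;\le\;2\Delta_B(x)\;=\;2\delta_VN(f).$$

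Thus $\mathbf E[d_{\mathcal B}(V)]\le8k\delta_V$. The function $t\mapsto z^t$ is nonincreasing and convex, so

$$z^{\,8k\delta_V}\le\mathbf E\big[z^{\,d_{\mathcal B}(V)}\big].$$

For each fixed basis, exactly $\binom bj$ cells have $d_{\mathcal B}(V)=j$, and $V^*$ is the one with $j=0$. Summing over $V\ne V^*$ proves the lemma. ■

This is enough to bound the size. To bound the rank we must also choose the order in which the parities of $B$ are queried.

**Lemma 3.5** *Let $Y$ be an affine space over $\mathbb F_2$ with a distinguished point $y^*$. For each $y\in Y$ let $T_y$ be a tree of rank $t_y$. Suppose that*

$$2^{t_{y^*}}\le K\qquad\text{and}\qquad\sum_{y\ne y^*}2^{t_y}\le K/2.$$

*Then there is a tree of parity queries on $Y$, with one leaf for each point, such that attaching each $T_y$ at the leaf $y$ gives a tree of rank at most $\log K$.*

**Proof:** We use induction on $\dim Y$. If $Y$ is a point there is nothing to prove. Otherwise fix $y_1\ne y^*$, and choose a uniformly random affine function $\ell$ with $\ell(y^*)=0$ and $\ell(y_1)=1$. Three distinct points over $\mathbb F_2$ are affinely independent, so every other point has $\ell(y)=1$ with probability $1/2$. We can therefore fix $\ell$ so that

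$$\sum_{y\ne y_1,\ \ell(y)=1}2^{t_y}\le K/4.$$

Query $\ell$. On the side $\ell=0$, apply induction with $y^*$ and $K$. On the side $\ell=1$, apply it with $y_1$ and $K/2$. The two subtrees have ranks at most $\log K$ and $\log K-1$, so the whole tree has rank at most $\log K$. ■

**Theorem 3.6** *Let $f$ be an integer-valued function on a flat of dimension $d$, and let $k\ge1$ be an integer. Put $r(f)=8k\ln(6N(f))$ if $f$ is nonconstant, and $r(f)=0$ otherwise. There is a tree of parity queries such that:*

(1) *the restriction of $f$ to each leaf is constant or $k$-rigid;*

(2) *for every $0<z\le1$, the tree has at most $(1+z)^dz^{-r(f)}$ leaves;*

(3) *its rank is at most $r(f)\log(3k)$.*

**Proof:** We use induction on $d$. If $f$ is nonconstant then $N(f)\ge1/2$, so $r(f)\ge8k$. Thus $r(f)\ge0$ always, and a single leaf suffices when $f$ is constant or $k$-rigid.

Otherwise take $B$, $b$ and $V^*$ from Lemma 3.4. Every cell $V$ satisfies

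$$r(f|_V)\le r(f)-8k\delta_V. \tag{2}$$

If $f|_V$ is nonconstant, this follows from $\ln(1-\delta_V)\le-\delta_V$. If it is constant, then $\delta_V=1$ and we use $r(f)\ge8k$.

Build a tree $T_V$ for each cell by induction, and let $t_V$ be its rank. Put $K=(3k)^{r(f)}$. By (2) we have $2^{t_{V^*}}\le K$. Lemma 3.4 with $z=1/(3k)$ gives

$$\sum_{V\ne V^*}2^{t_V}\;\le\;K\sum_{V\ne V^*}(3k)^{-8k\delta_V}\;\le\;K\,(e^{1/3}-1)\;<\;K/2.$$

The cells form an affine space of dimension $b$. Join the trees $T_V$ by Lemma 3.5. The resulting tree satisfies (1) and (3).

Its leaves are those of the trees $T_V$. By (2) and Lemma 3.4, their number is at most

$$\sum_V(1+z)^{d-b}z^{-r(f)+8k\delta_V}\;\le\;(1+z)^{d-b}z^{-r(f)}(1+z)^b.$$

Here the term of $V^*$ was bounded using $z^{8k\delta_{V^*}}\le1$. This completes the induction. ■

**Proof of Theorem 1.1:** Take $k=c(f)$, which is at least one. No restriction of $f$ is $k$-rigid, since every flat has a subflat of codimension at most $k$ on which $N$ vanishes. So $f$ is constant on every leaf in Theorem 3.6. Take $z=1/n$, and use $N(f)\le L(f)$ and $(1+1/n)^n<3$. ■

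## 4 Certificates of trees

We now turn to the lower bounds. The first is Blum's argument [Bl] relating rank to decision lists, applied to parity queries.

**Lemma 4.1** *Suppose that $f$ has a parity tree of rank $r$. For every nonempty set $X$ of inputs, there is a flat $F$ of codimension at most $r$ that meets $X$ and such that $f$ is constant on $X\cap F$. In particular $c(f)\le r$.*

**Proof:** Walk down from the root. If all the points of $X$ at the current node go to the same child, follow them. Otherwise move to a child of smaller rank than the current node, and record the equation on that edge. At most $r$ equations are recorded. The points of $X$ satisfying them are exactly those that reach the final leaf. ■

Thus rigid restrictions are real obstacles to small trees. If $f$ has a $k$-rigid restriction, then $c(f)>k$, and so $S(f)>2^k$. If it has none, then Theorem 3.6 gives $S(f)\le3n^{8k\ln(6L(f))}$.

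The recursion in Bellare's technique calls for a different induction.

**Lemma 4.2** *Every boolean function satisfies $c(f)\le1+3\log w(f)$.*

**Proof:** Define $c'(f)$ like $c(f)$, but ask only that $f$ agree with a signed character $\pm\chi_\gamma$ on the subflat. Then $c(f)\le c'(f)+1$. Let $b$ be a certified bound for $f$, and put $u=(b+1)/2\le b$. We show by induction on the derivation that

$$2^{c'(f)}\le u^3.$$

A test of a flat of codimension at most one is a signed character, and has $b=1$ and $c'=0$. A test of codimension $j\ge2$ has $b=3-2^{2-j}\ge2$. It has $c'\le1$, because any flat on which it is nonconstant has a hyperplane that misses the tested flat. So the claim holds for flat tests. Rule (1) always produces $b\ge2$. Hence every certified bound has either $u\ge3/2$, or $u=1$ and $f$ a signed character.

Now suppose that $f$ is obtained from $g,f_0,f_1$ by rule (1), with corresponding numbers $u_g,u_0,u_1$. Then

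$$u=u_g(u_0+u_1-1)+\tfrac12.$$

By symmetry assume $u_0\le u_1$. Let $U$ be any flat.

Suppose first that $u_1\ge3/2$. Pass to a subflat of codimension at most $c'(g)$ on which $g$ is a signed character. If $g$ is constant there, continue with the function it selects. If it is not, fix one more parity so that it selects $f_0$. This gives

$$2^{c'(f)}\le u_g^3\max(2u_0^3,\,u_1^3).$$

We have $u_0+u_1-1\ge u_1$. Also $u_1-1\ge u_1/3\ge u_0/3$, so $u_0+u_1-1\ge\frac43u_0$. Since $(4/3)^3>2$, the claim follows.

Otherwise $u_0=u_1=1$, and $f_0,f_1$ are signed characters. If $f_0=-f_1$ throughout $U$, then $f=gf_1$ on $U$, and codimension $c'(g)$ suffices. If not, then $f=f_0$ on the subflat where $f_0=f_1$, which has codimension at most one. So $2^{c'(f)}\le\max(u_g^3,2)\le u^3$. ■

Theorem 1.2 follows from Lemma 4.2, Theorem 1.1 and the inequalities $L(f)\le w(f)\le S(f)$.

Neither half of condition 3 in that theorem implies the other. The sink function has a small norm and no small tree. Bellare's formula $(x_1\wedge x_2)\vee\dots\vee(x_{n-1}\wedge x_n)$ has $c\le2$, by Proposition 5.1 below, and has norm $2^{\Omega(n)}$.

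Nor do a polynomial norm and a logarithmic certificate codimension give a parity tree of polynomial size. For every $\epsilon>0$, Ambainis, Kokainis and Kothari [AKK] give, for arbitrarily large $d$, a function $g$ with two properties. Its domain is partitioned into monochromatic subcubes of codimension at most $d$, and its ordinary decision tree depth is at least $d^{2-\epsilon}$.

Replace each variable of $g$ by the majority of three new variables. The new function $f$ has a monochromatic partition into subcubes of codimension at most $3d$. So $c(f)\le3d$ and $L(f)\le2^{3d}$, and $f$ depends on at most $3d\,2^{3d}$ variables. The lifting theorem of Chattopadhyay, Mande, Sanyal and Sherif [CMSS] says that $\log S(f)$ is at least a constant times the decision tree depth of $g$. Padding to $n=2^{5d}$ variables gives

$$L(f)\le n,\qquad c(f)\le\log n,\qquad \log S(f)=\Omega\big((\log n)^{2-\epsilon}\big).$$

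For these parameters Theorem 1.1 gives $\log S(f)=O(\log^3n)$.

## 5 Special classes of functions

To apply the main theorem one needs a bound on $c(f)$. Here are two.

**Proposition 5.1** *A parity decision list of width $k$ has $c(f)\le k$.*

**Proof:** Given a flat $U$, let $F$ be the first flat in the list that meets $U$. Then $f$ is constant on $U\cap F$, which has codimension at most $k$ in $U$. ■

Theorem 1.3 follows at once.

**Proposition 5.2** *A nonconstant DNF of parities with $s$ terms has $c(f)=O(R(f)\log 2s)$.*

**Proof:** Write $\mu_U$ for the uniform measure on a flat $U$. Suppose that $U$ meets $t$ of the terms. If $t=0$, then $f$ is constant on $U$. If some term $F$ has $\mu_U(F)\ge1/(10s)$, then $f$ is constant on $U\cap F$, which has codimension at most $\log(10s)$ in $U$.

In the remaining case, $f$ is true on less than a tenth of $U$. Draw a tree from an optimal randomized parity tree for $f$, and independently draw a uniform point of $U$. Let $V$ be the set of points of $U$ that reach the same leaf as this point. It is a flat of codimension at most $R(f)$ in $U$. The leaf says "false" with probability at least $\frac9{10}\cdot\frac23=\frac35$.

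Fix a term $F$ that meets $U$. Whenever a subflat $V$ of $U$ meets $F$, we have

$$\mu_U(V)\le\mu_{U\cap F}(V),$$

since the codimension of $V\cap F$ in $U\cap F$ is at most that of $V$ in $U$. Sum this over the leaves that say "false" and meet $U\cap F$, and average over the tree. The right side is at most the probability of error on a uniform point of $U\cap F$. So the probability that our leaf says "false" and $V$ meets $F$ is at most $1/3$.

Conditioned on the leaf saying "false", the flat $V$ therefore meets at most $5t/9$ terms in expectation. Replace $U$ by a flat $V$ that meets no more than this number, and repeat. After $O(\log 2s)$ rounds one of the first two cases applies. ■

## 6 Applications

### 6.1 Preliminaries

We need the standard method of balancing a tree.

**Proposition 6.1** *Every nonconstant boolean $f$ has a decision tree of depth $O(\log S(f))$ whose nodes are flat tests.*

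**Proof:** A parity tree with at least two leaves has a node with between one third and two thirds of the leaves below it. The inputs that reach this node form a flat or the empty set, so one test tells whether the input is among them. If it is, continue with the subtree at that node. If it is not, delete that subtree and contract its parent. In both cases we get a parity tree that is correct on the remaining inputs and has at most two thirds as many leaves. ■

### 6.2 Randomized parity trees

**Proof of Theorem 1.4:** The first assertion follows from Proposition 5.2 and Theorem 1.1.

For the converse, take the tree of Proposition 6.1, of depth $d$. A point outside a flat violates a random linear combination of its defining equations with probability $1/2$. So $O(\log 2d)$ random parities simulate one flat test with error at most $1/(3d)$. Hence $R(f)=O(d\log 2d)=O(\log^2S(f))$. ■

### 6.3 Protocols

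Formally, each node of a protocol has functions $a_1,\dots,a_4\colon\mathbb F_2^n\to\mathbb F_2^m$, where $m$ is arbitrary. The node branches on whether $a_1(x_1)+\dots+a_4(x_4)=0$.

We use Sanders's form of Bogolyubov's lemma [Sa1]: if $A$ has density at least $\alpha$ in a finite vector space over $\mathbb F_2$, then $A+A+A+A$ contains a subspace of codimension $O(\log^4(2/\alpha))$. Its use with four players follows [Ya]. The bound on the norm below is the familiar one for protocols with an equality oracle; see [HHH].

**Proof of Theorem 1.5:** One step can evaluate a flat test on $x_1+\dots+x_4$. So $Z(f)=O(\log S(f))$ by Proposition 6.1. For the other direction put $d=Z(f)$. By Theorem 1.1 it suffices to prove that $L(f)\le3^d$ and $c(f)=O(d^4)$.

*The norm.* Set $x_3=x_4=0$. Each node now tests an equality $a(x)=a'(y)$, whose indicator is

$$I(x,y)=\mathbf E_\ell\big[\chi_\ell(a(x))\,\chi_\ell(a'(y))\big].$$

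The function computed at the node is $F_{\rm no}+I\cdot(F_{\rm yes}-F_{\rm no})$. By induction, $f(x+y)$ is a linear combination of products $u(x)v(y)$ of boolean functions, with coefficients of total absolute value at most $3^d$. Now

$$\widehat f(\gamma)=\mathbf E_{x,y}\big[f(x+y)\chi_\gamma(x)\chi_\gamma(y)\big].$$

Each product contributes $\widehat u(\gamma)\widehat v(\gamma)$ to this expectation. By Cauchy–Schwarz and Parseval, $\sum_\gamma|\widehat u(\gamma)\widehat v(\gamma)|\le1$. So $L(f)\le3^d$.

*The certificates.* Every box $X_1\times\dots\times X_4$ has a sub-box of relative density at least $1/32$ on which a given node has a constant answer. Indeed, if each $a_j$ takes some value on at least half of $X_j$, restrict to those values. Otherwise the sum is nonzero on at least half of the box. Then some linear functional $\ell$ takes the value $1$ on the sum on at least a quarter of the box. This part is the union of eight sub-boxes, determined by the four bits $\ell(a_j(x_j))$, and we take the largest.

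Let $U=x_0+H$ be a flat, where $H$ is a subspace. Start with the box $U\times H\times H\times H$ and follow the protocol in this way. We reach a box $X_1\times\dots\times X_4$ of relative density at least $32^{-d}$ such that $f$ is constant on $X_1+\dots+X_4$. By averaging, there are $t_2,t_3,t_4\in H$ for which

$$A=(X_1+x_0)\cap(X_2+t_2)\cap(X_3+t_3)\cap(X_4+t_4)$$

has density at least $32^{-d}$ in $H$. The set $X_1+\dots+X_4\subseteq U$ contains a translate of $A+A+A+A$. It therefore contains a flat of codimension $O(d^4)$ in $U$. ■

### 6.4 Learning

The algorithm of [KM] uses membership queries and measures error under the uniform distribution. When the certificate codimension is also small, both requirements can be removed, at a cost in running time.

**Theorem 6.2** *Given $k,M\ge1$, the boolean functions with $c(f)\le k$ and $L(f)\le M$ can be learned from random examples under every distribution, to error $\epsilon$ with confidence $1-\delta$, in time*

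$$n^{O(k\log 2k\,\log 2M)}\cdot\operatorname{poly}(1/\epsilon,\log(1/\delta)).$$

**Proof:** By Theorem 1.1, the target has a parity tree of rank at most a known integer $r=O(k\log 2k\,\log 2M)$. The rest combines the methods of [Ri] and [HSW]. Let $D\le(n+1)^r$ be the dimension of the space of multilinear polynomials of degree at most $r$ over $\mathbb F_2$.

By Lemma 4.1, on any nonempty sample there is such a polynomial that vanishes on all the examples with one label, but not on the whole sample. Gaussian elimination finds one, say $P$. Append the rule "if $P=1$, output the other label", delete the examples with $P=1$, and repeat.

The space of polynomials vanishing on the remaining sample grows strictly each time. So we obtain a consistent list of at most $D$ rules, described by $O(D^2)$ bits. By Occam's razor [BEHW], a sample of size $O((D^2+\log(1/\delta))/\epsilon)$ suffices. ■

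## 7 Extensions

Theorem 3.6 holds unchanged for a tuple $f=(f_1,\dots,f_m)$ of integer-valued functions, with $N(f)=\sum_jN(f_j)$. Take as the collision system the union of the systems of the $f_j$. The inequalities of Lemma 3.3 add over $j$, and a nonconstant tuple still has $N(f)\ge1/2$. The remaining proofs use nothing else.

**Corollary 7.1** *Every partition of $\mathbb F_2^n$ into $m\ge4$ flats is refined by a parity tree with $n^{O(\log^2m)}$ leaves and rank $O(\log^2m\,\log\log m)$.*

**Proof:** Let $f_j$ be the indicator of the $j$th part. It has norm one, so $N(f)\le m$. In any flat $U$, some part occupies at least a $1/m$ fraction. This gives a subflat of codimension at most $\log m$ on which the tuple is constant. Apply Theorem 3.6 with $k=\lfloor\log m\rfloor$. ■

Braulov, Filmus and Smal [BFS] recently proved a conjecture of Sherif by obtaining $2^{O(\log^3m)}$ leaves for this problem. The corollary matches their bound when $n\le m^{O(1)}$, and improves it when $n=m^{o(1)}$.

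We have not described all functions of small spectral norm. For a general function, Theorem 3.6 stops at the rigid restrictions. Two more specific questions also remain open. We do not know whether $\log S(f)$ is bounded by a polynomial in $R(f)$, $\log 2L(f)$ and $\log n$ for every boolean function, without the DNF hypothesis of Theorem 1.4. Nor do we know whether Theorem 1.5 holds for two players. By Theorem 1.1, in each case it is enough to bound $c(f)$.
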